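# Minimax limits of shrinkage PC directions for high-dimensional data

Claude

*Autonomous unpublished manuscript*

> The shrinkage principal component (PC) direction of Yata and Aoshima (2025) keeps the largest entries of an eigenvector until they carry a given fraction of its squared norm. Their bound on the squared estimation error has a term of order $n^{-1/2}$, although a sparse eigenvector itself can be estimated at order $n^{-1}$. We determine how far this bound can be improved when the dimension $d$ and the sample size $n$ satisfy $\log d=o(n)$.
>
> Under their conditions on the covariance matrix, and for independent sub-Gaussian PC scores, we identify an error scale $\tau$. When $\tau$ dominates two explicit remainder terms, their estimator has asymptotic risk $(2/\pi)^{1/2}\tau$. No estimator then has risk below $\pi^{-1/2}\tau$ over all nearby Gaussian models satisfying the same conditions, and averaging over half-samples comes arbitrarily close to this limit. Thus the order $n^{-1/2}$ cannot be improved in general, and the constant can be improved by exactly $\sqrt2$.
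>
> The same factor holds without their gap condition in a strongly spiked Gaussian one-factor model with many more than $n$ i.i.d. continuous loadings. Finally, for Gaussian data with one spike $\lambda$, bounded variances and noise eigenvalues, a gap at the cut and a fraction bounded away from one, we obtain the minimax rate for weak spikes as well. Consistency is possible if and only if $n\lambda/d^{1/2}\to\infty$.

## 1 Introduction

When there are many more variables than observations, a principal component (PC) is usually interpreted through a short list of variables. Johnstone and Lu (2009) and Shen, Shen and Marron (2013) obtained consistent PC directions by thresholding. Birnbaum et al. (2013), Cai, Ma and Wu (2013) and Vu and Lei (2013) derived minimax rates for sparse eigenvectors. Koltchinskii, Löffler and Nickl (2020) and Li et al. (2021) gave optimality results for linear functionals of eigenvectors. Using the noise-reduction (NR) method of Yata and Aoshima (2012), Yata and Aoshima (2025), hereafter YA, constructed a sparse PCA that needs no threshold value. They also introduced the *shrinkage PC direction* and used it to cluster microarray data with a few dozen genes. This target is a discontinuous function of the eigenvector, so the optimality results above do not cover it. We know of no earlier lower bound for it.

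Let $X=(x_1,\dots,x_n)$ have i.i.d. columns in $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma=\sum_s\lambda_sh_sh_s^T$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ and the $h_s$ are orthonormal. We fix $j$ and write $\lambda=\lambda_j$ and $h=h_j$. The entries of a vector $v$ are denoted by $v_{(i)}$ and ordered as $|v_{o(1)}|\ge\dots\ge|v_{o(d)}|$, with ties broken by index. For a set $G$, the vector $v_G$ equals $v$ on $G$ and zero elsewhere.

Let $\omega\in(0,1]$, possibly depending on $d$. If $\|v\|^2\ge\omega$, let $\mathcal S(v)$ be the shortest initial segment of this ordering with $\|v_{\mathcal S(v)}\|^2\ge\omega$, and put $T_\omega(v)=v_{\mathcal S(v)}$. The shrinkage PC direction, its size and our loss are
$$h_\omega=T_\omega(h),\qquad k=|\mathcal S(h)|,\qquad L(v)=\min\{\|v-h_\omega\|^2,\|v+h_\omega\|^2\}.$$
YA estimate $h_\omega$ by $\tilde h_\omega=T_\omega(\tilde h)$, where $\tilde h$ is the NR direction of Section 2.2. They assume a strong spike, which forces $\lambda\gtrsim d^{1/2}$, and a gap in the ordered entries near the cut $k$. Their Theorem 2 states that
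$$L(\tilde h_\omega)=O_P\{\omega(k^{-1}+n^{-1/2})\}.\tag{1.1}$$

The term $n^{-1/2}$ may look like an artifact of the proof. Take an integer $q$ with $d^{1/2}\le q\le d/5$ and $n=o(q^2)$, and let
$$h_1,h_2=(8q)^{-1/2}(2\cdot\mathbf 1_q^T,\ \pm\mathbf 1_{4q}^T,\ 0,\dots,0)^T,\quad \lambda_1=2q,\quad\lambda_2=q,\quad\lambda_3=\dots=\lambda_d=1.\tag{1.2}$$
By Corollary 1 of YA, the whole of $h_1$ can be estimated with squared error $O_P(n^{-1})$. Nevertheless, we show that near (1.2) its leading half ($\omega=1/2$) cannot be estimated faster than $n^{-1/2}$. An error $\xi$ in the cumulative sum of squares moves entire coordinates across the cut, so it costs $|\xi|$ rather than $\xi^2$.

We make three contributions.

(I) We refine (1.1) to an error scale $\tau$ plus a remainder. When $\tau$ dominates, we obtain the limiting distribution of the loss.

(II) In that case we prove a local minimax lower bound with the exact constant, and we give an estimator that approaches it. The possible improvement over $\tilde h_\omega$ is the factor $\sqrt2$. We prove the same for a Gaussian model with continuous loadings.

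(III) For Gaussian data with one spike and bounded noise eigenvalues, we show that $\lambda\gtrsim d^{1/2}$ can be relaxed to $\lambda\gg d^{1/2}/n$, and no further.

Section 2 states the conditions. Section 3 contains the upper bounds and Section 4 the matching lower bounds. Section 5 treats weak spikes. All proofs are in the Appendix.

## 2 Preliminary

Limits are taken as $d\to\infty$ and $n\to\infty$. The norm of a matrix is its operator norm, and $C,c$ denote positive constants.

### 2.1 Conditions on the eigenstructure

Let $m\ge j$ be fixed and put $\Sigma_2=\sum_{s>m}\lambda_sh_sh_s^T$. The following are the conditions of YA for (1.1). The third is their (C-iii′).

**(C-i)** $\liminf\lambda_s/\lambda_{s+1}>1$ for $s<m$, $\ \liminf\lambda_m^2/\mathrm{tr}(\Sigma_2^2)>0$, and $\lambda_{m+1}^2/\mathrm{tr}(\Sigma_2^2)\to0$.

**(C-ii)** $\max_i\Sigma_{ii}\le C$ and $\min_i(\Sigma_2)_{ii}\ge c$ for large $d$.

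**(C-iii)** $\omega\lambda\to\infty$, and for some fixed integer $r\ge0$,
$$\liminf\lambda h_{o(k+r)}^2>0\quad\text{and}\quad\limsup|h_{o(k+r+1)}|/|h_{o(k+r)}|<1.$$

These conditions give $\max_s\lambda_s\|h_s\|_\infty^2\le C$ and $k\asymp\omega\lambda$. We define
$$V=\frac1n\sum_{s\ne j}\frac{\lambda\lambda_s}{(\lambda-\lambda_s)^2}h_sh_s^T,\qquad \tau=2(h_\omega^TVh_\omega)^{1/2},\qquad \epsilon=\frac1\lambda+\frac\omega n.$$
Here $V$ is the classical asymptotic covariance of a sample eigenvector (Anderson, 1963). By (C-i), $|\lambda-\lambda_s|\ge c\max(\lambda,\lambda_s)$ for $s\neq j$. Hence $V\preceq C\Sigma/(n\lambda)$, and with (C-ii),
$$\|V\|\le C/n,\qquad\|V\Sigma\|\le C\lambda/n,\qquad\|V^{1/2}a\|\le C\|a\|_1(n\lambda)^{-1/2}\ \text{ for all }a.\tag{2.1}$$
In particular, $\tau=O(\omega n^{-1/2})$. For (1.2) with $j=1$, $m=2$ and $\omega=1/2$, all three conditions hold and $h_\omega=(h_1+h_2)/2$. In that example $\tau=(2/n)^{1/2}$ and $\epsilon=o(\tau)$.

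### 2.2 Distributional assumption and the NR method

Write $x_l=\mu+\sum_s\lambda_s^{1/2}z_{ls}h_s$. We use the following assumptions.

**(A)** The $z_{ls}$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

**($\star$)** $\log d=o(n)$.

Assumption (A) includes Gaussian data. It is stronger than the distributional assumptions of YA.

Let $P=I_n-\mathbf 1_n\mathbf 1_n^T/n$, and let $(\hat\lambda_s,\hat u_s)$ be the ordered eigenpairs of $S_D=PX^TXP/(n-1)$. With $\hat u=\hat u_j$, the NR estimators are
$$\tilde\lambda=\hat\lambda_j-\frac{\mathrm{tr}(S_D)-\sum_{s\le j}\hat\lambda_s}{n-j-1},\qquad\tilde h=\frac{XP\hat u}{\{(n-1)\tilde\lambda\}^{1/2}}.$$
Note that $\|\tilde h\|\ge1$. Put $u_s=(z_{1s},\dots,z_{ns})^T/(n-1)^{1/2}$ and $\delta=\mathrm{tr}(\Sigma_2)/(n-1)$, and take the sign for which $h^T\tilde h\ge0$. We use one known result, recorded in YA as (G.1), (G.2) and Proposition E.1.

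**Proposition 1** (Aoshima and Yata, 2018). *Assume (A) and (C-i). Then*
$$\tilde\lambda/\lambda=\|u_j\|^2+O_P(n^{-1}),\qquad(\hat\lambda_j-\delta)/\lambda=1+O_P(n^{-1/2}),\qquad\hat u^Tu_j/\|u_j\|=1+O_P(n^{-1}),$$
*and $\hat u^Tu_s=O_P(n^{-1/2}\min\{1,\lambda/\lambda_s\})$ for $s\le m$ with $s\ne j$.*

## 3 Exact error and its reduction

### 3.1 Error of the thresholded NR direction

As is usual in local minimax theory, we define the asymptotic risk through the truncated loss:
$$\mathcal R(\hat v)=\lim_{M\to\infty}\limsup E\min\{L(\hat v)/\tau,M\}.$$

**Theorem 1.** *Assume (A), (C-i) to (C-iii) and ($\star$). Then $L(\tilde h_\omega)=O_P(\tau+\epsilon)$. If also $\epsilon=o(\tau)$, then*
$$L(\tilde h_\omega)/\tau\Rightarrow|N(0,1)|\quad\text{and}\quad\mathcal R(\tilde h_\omega)=(2/\pi)^{1/2}.$$

**Remark 1.** If $m=1$ and $\lambda_2=O(1)$, then $\tau^2=O\{\omega/(n\lambda)\}=O(\epsilon^2)$. In that case $n^{-1/2}$ in (1.1) can be replaced by $n^{-1}$. Under (C-iii), the slower term comes from other large eigenvalues whose eigenvectors overlap with $h_\omega$.

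### 3.2 Half-sample estimator

We soften the cut by weighting each variable by how often it is selected. Let $B$ be a fixed positive integer.

**[Half-sample shrinkage PC direction]**

**(Step 1)** Draw subsets $A_1,\dots,A_B$ of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, uniformly and independently of each other and of the data.

**(Step 2)** Compute the NR direction $\tilde h^b$ from the observations in $A_b$. Choose its sign so that $T_\omega(\tilde h^b)^TT_\omega(\tilde h^1)\ge0$. Put $\mathcal S_b=\mathcal S(\tilde h^b)$.

**(Step 3)** Let $\hat p_i$ be the fraction of the $\mathcal S_b$ that contain $i$. Among the values $\tilde h^b_{(i)}$ with $i\in\mathcal S_b$, let $v_{(i)}$ be one of smallest modulus, or zero if there are none. Define $\bar h_\omega$ by $\bar h_{\omega(i)}=\hat p_iv_{(i)}$.

**Theorem 2.** *Assume (A), (C-i) to (C-iii), ($\star$) and $\epsilon=o(\tau)$. Then*
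$$\mathcal R(\bar h_\omega)\le(1+B^{-1})\pi^{-1/2}.$$

Already $B=3$ improves on $\tilde h_\omega$. The procedure needs no threshold value and no knowledge of $m$ or $\tau$.

**Remark 2.** Bühlmann and Yu (2002) showed that bagging and subsampling smooth a hard indicator and can reduce its squared error. Selection frequencies over half-samples were used by Meinshausen and Bühlmann (2010). We borrow both ideas. What we add is that, for $h_\omega$, they achieve all the improvement that is possible.

## 4 Lower bounds

Estimators in this section may be randomized. Since the models are Gaussian, they also meet the distributional assumptions of YA.

### 4.1 Loadings with a gap

**Theorem 3.** *Let $\Sigma$ satisfy (C-i) to (C-iii) and $\epsilon=o(\tau)$. For every $\eta>0$, there are fixed numbers $J,M$ and orthogonal matrices $O_0,\dots,O_J$ with $\|O_a-I\|=O(n^{-1/4})$ such that the following hold.*

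*(i) Each $\Sigma^{(a)}=O_a\Sigma O_a^T$ satisfies (C-i) to (C-iii), and its error scale is $\tau\{1+o(1)\}$.*

*(ii) If $E_a$ and $L_a$ denote the expectation and the loss under $N_d(0,\Sigma^{(a)})$, then*
$$\liminf\ \inf_{\hat v}\ \max_{0\le a\le J}E_a\min\{L_a(\hat v)/\tau,M\}\ge\pi^{-1/2}-\eta.$$

Under ($\star$), Theorems 1 and 2 apply to every $\Sigma^{(a)}$. The local minimax constant is therefore $\pi^{-1/2}$, and $\tilde h_\omega$ exceeds it by exactly the factor $\sqrt2$.

Applied to (1.2), Theorem 3 shows that no estimator satisfies (1.1) with $n^{-1/2}$ replaced by $o(n^{-1/2})$. The first eigenvectors constructed in that case still have $5q$ nonzero entries of comparable size. They remain estimable at order $n^{-1}$.

**Remark 3.** The proof places a ladder of $J$ short blocks of entries inside the gap. The data reveal the ladder, but not the rung at which the cumulative sum reaches $\omega$. The gap ratio of the $\Sigma^{(a)}$ depends on $\eta$. Theorem 3 concerns a neighborhood of $\Sigma$ and does not exclude a smaller error at $\Sigma$ itself.

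### 4.2 Loadings without a gap

Continuously distributed loadings have no gap. We first note that the rate in (1.1) does not need one.

**(C-iv)** $\omega\lambda\to\infty$, and there is $t=t_d>0$ with $\liminf\lambda t^2>0$ such that $G=\{i:|h_{(i)}|>t\}$ satisfies $\|h_G\|^2=\omega+O(\lambda^{-1})$. Moreover, for a fixed $u_0>0$,
$$\#\{i:\big||h_{(i)}|-t\big|\le ut\}\le C(1+\omega\lambda u)\quad\text{for }0<u\le u_0.$$

Condition (C-iii) implies (C-iv), with $t$ in the middle of the gap.

**Proposition 2.** *Assume (A), (C-i), (C-ii), (C-iv) and ($\star$). Then $L(\tilde h_\omega)=O_P(\lambda^{-1}+\omega n^{-1/2})$.*

Next we show that the order $n^{-1/2}$ and the factor $\sqrt2$ also occur in a standard model with no ladder.

**(M)** Given $\beta$, the $x_l$ are $N_d(0,I+\beta\beta^T)$, and $j=1$. The vector $\beta$ has $N$ nonzero entries with nonrandom positions and signs, where $N\ge d^{1/2}$ and $n=o(N)$. Their moduli are i.i.d. with a fixed bounded density $f$ of bounded support. The fraction $\omega\in(0,1)$ is fixed. With $\mu_2=\int u^2f(u)\,du$, the density is continuous and positive at a point $t$ satisfying $\int_t^\infty u^2f(u)\,du=\omega\mu_2$.

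Put $\tau_*=t^2f(t)/(\mu_2n^{1/2})$. In the next theorem, probabilities include the draw of $\beta$.

**Theorem 4.** *Assume (M) and ($\star$). Then, in probability,*
$$L(\tilde h_\omega)/\tau_*\to(2/\pi)^{1/2}\quad\text{and}\quad L(\bar h_\omega)/\tau_*\to(1+B^{-1})\pi^{-1/2}.$$
*For every estimator $\hat v$, even one that knows $f$ and the support and signs of $\beta$, and for every $\eta>0$,*
$$\Pr\{L(\hat v)/\tau_*\ge\pi^{-1/2}-\eta\}\to1.$$

## 5 Shrinkage PC directions for weak spikes

We now drop (C-i). Let $j=1$ and $x_l\sim N_d(0,\Sigma)$. An unknown mean can be removed by orthogonal contrasts at the cost of one observation. For a fixed $K\ge30$ and a sequence $\lambda_*\le d$, let $\mathcal F$ be the class of covariance matrices with
$$K^{-1}\le\frac{\lambda_1}{\lambda_*}\le K,\quad\lambda_2\le K,\quad\max_i\Sigma_{ii}\le K,\quad\lambda_1h_{o(k)}^2\ge K^{-1},\quad\frac{|h_{o(k+1)}|}{|h_{o(k)}|}\le1-K^{-1}.$$
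The noise covariance is unknown, and the entries beyond the cut need not be sparse.

The leading sample eigenvector can be uninformative in this class, so we use a different estimator. Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$.

**[Regression-based shrinkage PC direction]**

**(Step 1)** Compute $S=n_0^{-1}\sum x_lx_l^T$ from the first part. For $i,p\le d$, keep the signs of the $p$ entries of largest modulus in row $i$ of $S$, set the rest to zero, and normalize. Call this unit vector $v_{i,p}$.

**(Step 2)** Let $v$ be the candidate $v_{i,p}$ that maximizes $\sum(v_{i,p}^Tx_l)^2$ over the second part.

**(Step 3)** On the third part, put $w_l=v^Tx_l$ and
$$\hat a=\frac{\sum w_lx_l}{\sum w_l^2},\qquad Q=\|\hat a\|^2-\frac{\sum\|x_l-w_l\hat a\|^2}{(n_0-1)\sum w_l^2}.$$
Let $\check h_\omega$ be $T_\omega(\hat a/Q^{1/2})$ rescaled to norm $\omega^{1/2}$, or zero if $Q\le0$.

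The estimator runs in polynomial time and uses neither $K$ nor $\lambda_*$. Step 1 resembles one truncated power iteration (Yuan and Zhang, 2013) from each coordinate vector. See Kumar et al. (2026) for combinatorial methods under general covariance. The reduction to regression follows an idea of Cai, Ma and Wu (2013).

**Theorem 5.** *Assume ($\star$), $\omega\lambda_*\to\infty$ and $\limsup\omega<1$. Put*
$$\varrho=\min\Big\{1,\ \frac1n+\frac1{\omega\lambda_*}+\frac{d^{1/2}}{n\lambda_*}\Big\}.$$
*Then $L(\check h_\omega)=O_P(\omega\varrho)$ uniformly over $\mathcal F$. Moreover, for some $c>0$,*
$$\liminf\ \inf_{\hat v}\ \sup_{\Sigma\in\mathcal F}\Pr\{L(\hat v)\ge c\,\omega\varrho\}\ge c.$$
*In particular, $L=o_P(\omega)$ is attainable uniformly over $\mathcal F$ if and only if $n\lambda_*/d^{1/2}\to\infty$.*

**Remark 4.** Let $\lambda_*=d^\alpha$ and $n=d^\nu$ with $\alpha\in(0,1]$, $\nu>0$ and $\omega$ fixed. The conditions of YA require $\alpha\ge1/2$, whereas the true boundary is $\alpha>1/2-\nu$. The level $d^{1/2}/n$ is also below the order $(d/n)^{1/2}$ of the spectral phase transition (Paul, 2007). When $\lambda_*\ge d^{1/2}$, we have $\omega\varrho\asymp\epsilon$, and the models in the lower bound satisfy (C-i) to (C-iii). Hence neither term of the remainder $\epsilon$ in Theorem 1 can be removed.

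## 6 Conclusion

The term $n^{-1/2}$ in the bound of YA reflects a real difficulty: the leading part of a PC direction can be harder to estimate than the whole direction. When $\epsilon=o(\tau)$, and under model (M), their estimator has the optimal order. Its constant can be reduced by the factor $\sqrt2$ and no more. In the one-spike Gaussian class, their condition on the spike size can be relaxed by almost a factor of $n$.

Our upper bounds use independent sub-Gaussian scores, and we have not proved them under the weaker assumptions of YA. The results are asymptotic, and we report no numerical study.

## Appendix: Proofs

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$, and "w.h.p." means with probability tending to one. The standard normal density and distribution function are $\phi$ and $\Phi$. If $\|v-h_\omega\|^2=o_P(\omega)$, then $L(v)=\|v-h_\omega\|^2$ w.h.p. We call $G$ a *leading set* of $v$ if $\min_{i\in G}|v_{(i)}|>\max_{i\notin G}|v_{(i)}|$.

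**Lemma A.1.** *Let $\|v\|^2\ge\omega$, let $G$ be a leading set of $v$, and put $\mathcal S=\mathcal S(v)$ and $x=\|v_G\|^2-\omega$. Then $\|v_{G\setminus\mathcal S}\|^2$ and $\|v_{\mathcal S\setminus G}\|^2$ are within $\|v\|_\infty^2$ of $x_+$ and $x_-$, respectively.*

*Proof.* The sets $G$ and $\mathcal S$ are nested. The two quantities are therefore the positive and negative parts of $\|v_G\|^2-\|v_{\mathcal S}\|^2$. Also, $0\le\|v_{\mathcal S}\|^2-\omega\le\|v\|_\infty^2$. ∎

**Lemma A.2.** *Assume (A), (C-i), (C-ii) and ($\star$). Let $e=\tilde h-h$, and let $G$ be nonrandom with $|G|=O(\omega\lambda)$.*

*(i) We have $|e_{(i)}|\le W_0W_i(n\lambda)^{-1/2}$ for all $i$, where $W_0=O_P(1)$, $\max_{i\ge1}EW_i^2=O(1)$ and $\max_{i\ge1}W_i=O_P\{(\log d)^{1/2}\}$. Hence $\|e\|_\infty=o_P(\lambda^{-1/2})$ and $\|e_G\|^2=O_P(\omega/n)$.*

*(ii) Put $\tau_G=2\|V^{1/2}h_G\|$, $c_s=(\lambda\lambda_s)^{1/2}h_G^Th_s/(\lambda-\lambda_s)$ and $\psi_l=2z_{lj}\sum_{s\ne j}c_sz_{ls}$. Then*
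$$\|\tilde h_G\|^2-\|h_G\|^2=n^{-1}\sum_l\psi_l+o_P(\tau_G)+O_P(\omega/n).$$
*Here $E\psi_l=0$, $E\psi_l^2=n\tau_G^2$ and $E\psi_l^4=O(n^2\tau_G^4)$.*

*Proof.* Since $P\hat u=\hat u$ w.h.p., we have
$$\tilde h=\tilde\lambda^{-1/2}\sum_s\lambda_s^{1/2}(u_s^T\hat u)h_s.\tag{A.1}$$
Proposition 1 gives
$$h^T\tilde h=1+O_P(n^{-1}),\qquad\big\|\hat u-u_j/\|u_j\|\big\|=O_P(n^{-1/2}).\tag{A.2}$$

(i) Because $\lambda_s\|h_s\|_\infty^2\le C$, the terms with $s\le m$ contribute $O_P\{(n\lambda)^{-1/2}\}$ to $e_{(i)}$, uniformly in $i$. The remainder is $\tilde\lambda^{-1/2}q_i^T\hat u$, where $q_i=\sum_{s>m}\lambda_s^{1/2}h_{s(i)}u_s$. By (A.2), we may take $W_i=1+n^{1/2}|q_i^Tu_j|+\|q_i\|$. The entries of $(n-1)^{1/2}q_i$ are i.i.d., centered, uniformly sub-Gaussian and independent of $u_j$. This gives the moment bound. Bernstein's inequality and ($\star$) give the bound on the maximum.

(ii) Let $\Xi=\sum_{s>m}\lambda_su_su_s^T-\delta I_n$. For a unit vector $a$, the variable $(n-1)a^T\Xi a$ is a sum of independent centered sub-exponential variables with weights $\lambda_s$. Bernstein's inequality on a $1/4$-net with at most $9^n$ points gives
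$$\|\Xi\|=O_P\big[\{\mathrm{tr}(\Sigma_2^2)/n\}^{1/2}+\lambda_{m+1}\big]=o_P(\lambda).$$
The eigenvalue equation for $S_D$ is
$$(\hat\lambda_j-\delta)\hat u=\sum_{s'\le m}\lambda_{s'}(u_{s'}^T\hat u)Pu_{s'}+P\Xi\hat u.\tag{A.3}$$
Multiply (A.3) by $u_s^T$, where $s\le m$ and $s\ne j$. Each term with $s'\ne s,j$ is $O_P(\lambda/n)$. Since $u_j$ is independent of $(u_s,\Xi)$, (A.2) gives $u_s^TP\Xi\hat u=O_P(\|\Xi\|n^{-1/2})$. Also, $u_s^TPu_j=u_s^Tu_j+O_P(n^{-1})$, and $\hat\lambda_j-\delta-\lambda_s\|Pu_s\|^2=(\lambda-\lambda_s)\{1+o_P(1)\}$. Therefore
$$u_s^T\hat u=\frac{\lambda}{\lambda-\lambda_s}\{u_s^Tu_j+o_P(n^{-1/2})\}.$$

Next let
$$q=\sum_{s>m}(\lambda_s/\lambda)^{1/2}(h_G^Th_s)u_s=\sum_{s>m}(1-\lambda_s/\lambda)c_su_s.$$
Then $\|q\|=O_P(n^{1/2}\tau_G)$, and $(q,\Xi)$ is independent of $u_1,\dots,u_m$. Multiplying (A.3) by $q^T$ and arguing in the same way gives $q^T\hat u=q^Tu_j+o_P(\tau_G)$. Since $\lambda_{m+1}/\lambda\to0$, a variance calculation shows that this equals $\sum_{s>m}c_su_s^Tu_j+o_P(\tau_G)$.

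Substituting in (A.1), and using $\|h_G\|^2=O(\omega)$, we obtain
$$h_G^Te=\sum_{s\ne j}c_su_s^Tu_j+o_P(\tau_G)+O_P(\omega/n).$$
Together with (i), this proves the expansion. The moments of $\psi_l$ follow from (A). ∎

**Proof of Theorem 1.** Let $G$ index the $k+r$ largest entries of $h$. Then $\|h_G-h_\omega\|^2$, $\|h_G\|^2-\omega$ and, by (2.1), $\tau_G-\tau$ are all $O(\lambda^{-1})$. By (C-iii) and Lemma A.2(i), $G$ is w.h.p. a leading set of $\tilde h$, and $\|\tilde h\|_\infty^2=O_P(\lambda^{-1})$. Put $\xi=n^{-1}\sum_l\psi_l$ and $\mathcal S=\mathcal S(\tilde h)$. The two lemmas give
$$\|\tilde h_{G\setminus\mathcal S}\|^2=\xi_++o_P(\tau)+O_P(\epsilon),\qquad\|\tilde h_{\mathcal S\setminus G}\|^2=\xi_-+o_P(\tau)+O_P(\epsilon).\tag{A.4}$$
The sum of the left sides is $\|\tilde h_\omega-\tilde h_G\|^2$, while $\|\tilde h_G-h_\omega\|^2=O_P(\epsilon)$. This proves the first claim. If $\epsilon=o(\tau)$, the triangle inequality gives $L(\tilde h_\omega)=|\xi|+o_P(\tau)$. Lyapunov's theorem gives $\xi/\tau\Rightarrow N(0,1)$. ∎

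**Proof of Theorem 2.** The preceding proof applies to each half-sample. In particular, w.h.p. the signs in Step 2 agree, up to one common sign, with those for which $h^T\tilde h^b\ge0$. Equation (A.4) holds for $(\tilde h^b,\mathcal S_b)$ with $\xi_b=|A_b|^{-1}\sum_{l\in A_b}\psi_l$.

For $b\ne b'$, we have $|A_b\cap A_{b'}|/n\to1/4$ in probability. Lyapunov's theorem, applied conditionally on the subsets, gives
$$(\xi_1,\dots,\xi_B)/\tau\Rightarrow\zeta\sim N_B(0,\Gamma_0),\qquad\Gamma_0=I_B+\mathbf 1_B\mathbf 1_B^T.$$

By Lemma A.2(i), replacing $v_{(i)}$ by $h_{(i)}$ for $i\in G$ changes $\bar h_\omega$ by $o_P(\tau^{1/2})$ in norm. After this replacement, its squared distance to $h_G$ is
$$\sum_{i\in G}(1-\hat p_i)^2h_{(i)}^2+\sum_{i\notin G}\hat p_i^2v_{(i)}^2=\frac1{B^2}\sum_{b,b'}\Big\{\|h_{G\setminus(\mathcal S_b\cup\mathcal S_{b'})}\|^2+\|v_{(\mathcal S_b\cap\mathcal S_{b'})\setminus G}\|^2\Big\}.$$
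Uniformly on $G$ we have $h_{(i)}=\tilde h^b_{(i)}\{1+o_P(1)\}$, and on $\mathcal S_b$ we have $|v_{(i)}|\le|\tilde h^b_{(i)}|$. By (A.4), the expression in braces is, up to $o_P(\tau)$, at most
$$\min(\xi_{b+},\xi_{b'+})+\min(\xi_{b-},\xi_{b'-})=\tfrac12(|\xi_b|+|\xi_{b'}|-|\xi_b-\xi_{b'}|).$$
Each $\zeta_b$, and each $\zeta_b-\zeta_{b'}$ with $b\ne b'$, is $N(0,2)$ and has mean modulus $2\pi^{-1/2}$. Hence
$$\frac1{2B^2}\sum_{b,b'}E(|\zeta_b|+|\zeta_{b'}|-|\zeta_b-\zeta_{b'}|)=(1+B^{-1})\pi^{-1/2}.\tag{A.5}$$
Since the truncated loss is bounded, weak convergence proves the theorem. ∎

**Lemma A.3.** *Let $\Sigma$ satisfy (C-i) and (C-ii). Let $h'=h+g$ be a unit vector with $\|g\|\to0$, $\|g\|_\infty=O(\lambda^{-1/2})$ and $g^T\Sigma g=o(\lambda)$. Let $R$ be the rotation in the plane of $h$ and $h'$ with $Rh=h'$. Then $R\Sigma R^T$ satisfies (C-i) and (C-ii). With $V'=RVR^T$, we have for every vector $a$*
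$$\|V'^{1/2}a\|=\|V^{1/2}(a-\chi_ag)\|,\qquad\chi_a=\frac{a^T(h+h')}{1+h^Th'}.$$

*Proof.* For $v\perp h$, we have $Rv=v-(g^Tv)(h+h')/(1+h^Th')$. Hence $a^TRHR^Ta=(a-\chi_ag)^TH(a-\chi_ag)$ for any symmetric $H$ with $Hh=0$. Taking $H=V$ gives the formula.

Now take $H=\Sigma_2$ or $H=\Sigma-\lambda hh^T$, and let $a$ be a coordinate vector, so that $\chi_a=O(\lambda^{-1/2})$. The square roots of the diagonal entries of $H$ change by at most $|\chi_a|(g^T\Sigma g)^{1/2}=o(1)$. Since $\lambda\|h'\|_\infty^2=O(1)$, (C-ii) is preserved. The eigenvalues do not change. ∎

**Proof of Theorem 3.** Fix an integer $J$ and a number $\Delta>0$, to be chosen at the end.

*Step 1: The ladder.* Let $G$ be as in the proof of Theorem 1, and put $t=\min_{i\in G}|h_{(i)}|\asymp\lambda^{-1/2}$. Choose constants $1=\rho_0>\rho_1>\dots>\rho_{J+1}>0$ such that, for large $d$, $|h_{(i)}|\le\rho_{J+1}t$ outside $G$.

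We have $\tau\lambda\to\infty$ and $\tau\lambda=O(kn^{-1/2})$. We can therefore choose disjoint sets $I_1,\dots,I_J\subset G$ with $|I_b|=\lceil\Delta\tau/(\rho_bt)^2\rceil$. Let $I_0$ be the rest of $G$, and put $G_a=I_0\cup\dots\cup I_a$.

Define $h'$ by giving the entries in $I_b$ the modulus $\rho_bt$ for $b\ge1$, keeping their signs. Leave the entries outside $G$ unchanged, and multiply those in $I_0$ by the factor $\kappa$ for which $\|h'\|=1$. Then $1\le\kappa=1+O(\tau/\omega)$. The difference $g=h'-h$ is supported on $G$ and satisfies
$$\|g\|_\infty=O(\lambda^{-1/2}),\quad\|g\|_1=O(\tau\lambda^{1/2}),\quad\|g\|^2=O(\tau),\quad g^T\Sigma g\le C\|g\|_1^2=o(\lambda).$$
Let $R$ and $V'$ be as in Lemma A.3, and put $\Sigma'=R\Sigma R^T$. The bounds (2.1) hold for $V'$ and $\Sigma'$ as well. By the lemma and (2.1),
$$\tau':=2\|V'^{1/2}h'_G\|=\tau_G+O(\tau n^{-1/2})=\tau\{1+o(1)\}.$$

*Step 2: Moving the cut.* Let $w=2V'h'_G/\tau'$. This is the usual least favorable direction for a linear functional of an eigenvector; compare Koltchinskii, Löffler and Nickl (2020). It satisfies $w\perp h'$, $2w^Th'_G=\tau'$ and $w^TV'^{+}w=1$, where $V'^{+}$ is the pseudo-inverse. By (2.1),
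$$\|w\|^2=O(n^{-1}),\qquad\|w\|_\infty^2=O\{(n\lambda)^{-1}\},\qquad w^T\Sigma'w=O(\lambda/n).$$
Put $R_\theta=\exp\{\theta(wh'^T-h'w^T)\}$ and $h^\theta=R_\theta h'$. Uniformly for bounded $\theta$,
$$h^\theta=\{1+O(n^{-1})\}h'+\theta\{1+O(n^{-1})\}w,$$
so Lemma A.3 applies to $\Sigma'$ and $R_\theta$. Since $\|h'_G-h'_{G_a}\|_1=O(\tau\lambda^{1/2})$, we have $2w^Th'_{G_a}=\tau\{1+o(1)\}$. Using $\epsilon=o(\tau)$, we obtain
$$\|h^\theta_{G_a}\|^2=\omega+\tau\{\theta-(J-a)\Delta+o(1)\}.$$
By continuity, there is $\theta_a=(J-a)\Delta+o(1)$ for which the left side equals $\omega$ exactly. Put $O_a=R_{\theta_a}R$. Then $\|O_a-I\|=O(\tau^{1/2}+n^{-1/2})=O(n^{-1/4})$.

Because $\|h^{\theta_a}-h'\|_\infty=o(t)$, the set $G_a$ is a leading set of $h^{\theta_a}$, with gap ratio at most $\rho_{a+1}/\rho_a+o(1)$. Thus $\Sigma^{(a)}$ satisfies (C-iii) with $r=0$, and its target is $h^{\theta_a}_{G_a}$. Moreover,
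$$\|h^{\theta_a}_{G_a}-h'_{G_a}\|^2=O(\omega/n)=o(\tau).\tag{A.6}$$
For this target, the coefficient $\chi$ in Lemma A.3 is $O(\omega)$. By (2.1), the error scale of $\Sigma^{(a)}$ differs from $\tau'$ by at most
$$C\|h^{\theta_a}_{G_a}-h'_G\|_1(n\lambda)^{-1/2}+C\omega/n=O(\tau n^{-1/2}+\omega/n)=o(\tau).$$
This proves (i).

*Step 3: The likelihood ratios.* We work in the range of $\Sigma'$, which contains $h'$ and $w$. Put $\alpha=\lambda^{1/2}\Sigma'^{-1/2}w$ and $\gamma=\lambda^{-1/2}\Sigma'^{1/2}w$. Expanding in the eigenbasis gives $n\|\alpha-\gamma\|^2=w^TV'^{+}w=1$. The eigenvalue separation then gives $\|\alpha\|+\|\gamma\|=O(n^{-1/2})$. Expanding the plane rotation,
$$\Sigma'^{-1/2}R_\theta\Sigma'^{1/2}=I+\theta\{1+O(n^{-1})\}(\alpha h'^T-h'\gamma^T)+O(1)(\alpha\gamma^T+\|w\|^2h'h'^T).$$
Let $y_l=\Sigma'^{-1/2}x_l$, and let $e_0=n^{1/2}(\alpha-\gamma)$, a unit vector orthogonal to $h'$. Under $R_\theta\Sigma'R_\theta^T$, the covariance of $y_l$ is $I+A$, where
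$$A=\theta n^{-1/2}(e_0h'^T+h'e_0^T)+O(n^{-1}).$$
The matrix $A$ acts only on the span of $h',\alpha,\gamma$, which has dimension at most three. Under $\theta=0$, the log-likelihood ratio of $\theta$ to $0$ is therefore
$$\tfrac12\sum_l(y_l^TAy_l-\mathrm{tr}A)-\tfrac n4\mathrm{tr}(A^2)+o_P(1)=\theta Z_n-\theta^2/2+o_P(1),\tag{A.7}$$
where $Z_n=n^{-1/2}\sum_l(e_0^Ty_l)(h'^Ty_l)\Rightarrow N(0,1)$.

*Step 4: The Bayes risk.* Put $M=J\Delta$. Given an estimator $\hat v$, change its sign so that $\hat v^Th'_G\ge0$. For large $d$, this is the better sign whenever $L_a(\hat v)\le M\tau$, because $\tau=o(\omega)$. Let $p_b$ be $\hat v^Th'_{I_b}/\|h'_{I_b}\|^2$ clipped to $[0,1]$. By (A.6) and $\|h'_{I_b}\|^2\ge\Delta\tau$,
$$\min\{L_a(\hat v)/\tau,M\}\ge\Delta\sum_{b=1}^J(p_b-1\{b\le a\})^2-o(1),$$
uniformly in $\hat v$.

Let $\Lambda_a$ be the likelihood ratio of $\theta_a$ to $0$. Put $H(x,y)=xy/(x+y)$, which is the minimum of $x(1-p)^2+yp^2$ over $p$. Averaging over $a$, the maximum risk is at least
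$$\frac{\Delta}{J+1}\sum_{b=1}^JE_{\theta=0}\,H\Big(\sum_{a\ge b}\Lambda_a,\ \sum_{a<b}\Lambda_a\Big)-o(1).$$
The function $H$ is homogeneous of degree one and increasing in each argument. For $J_0\le b\le J-J_0$, keep only the $J_0$ nearest terms on each side of the cut. By (A.7) and Fatou's lemma, the limit inferior is at least
$$\frac{J-2J_0}{J+1}\int H\Big(\Delta\sum_{i=0}^{J_0-1}\phi(x+i\Delta),\ \Delta\sum_{i=1}^{J_0}\phi(x-i\Delta)\Big)dx.$$
Let $J\to\infty$, then $J_0\to\infty$, then $\Delta\to0$. By monotone convergence and Fatou's lemma, the lower limit of this bound is at least
$$\int\Phi(x)\{1-\Phi(x)\}\,dx=\tfrac12E|N(0,2)|=\pi^{-1/2}.$$
Suitable fixed values of $J$ and $\Delta$ therefore give (ii). ∎

**Proof of Proposition 2.** We have $|G|=O(\omega\lambda)$, and hence $\tau_G=O(\omega n^{-1/2})$. Put $\hat G=\{i:|\tilde h_{(i)}|>t\}$ and $d_i=\big||h_{(i)}|-t\big|/t$. By Lemma A.2(i), w.h.p. every $i\in G\triangle\hat G$ satisfies $d_i\le\min(u_0,CW_0W_in^{-1/2})$.

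For fixed $M$, Markov's inequality bounds the expected number of indices with $d_i\le\min(u_0,MW_in^{-1/2})$ by
$$\sum_{d_i\le u_0}\min\Big(1,\frac{CM^2}{nd_i^2}\Big)\le C_M\sum_{p\ge0}4^{-p}(1+2^p\omega\lambda n^{-1/2})=O(1+\omega\lambda n^{-1/2}).$$
Here we grouped the values $n^{1/2}d_i$ dyadically and used (C-iv). Hence $\|\tilde h_{G\triangle\hat G}\|^2=O_P(\lambda^{-1}+\omega n^{-1/2})$. By Lemma A.2, $\|\tilde h_{\hat G}\|^2-\omega$ and $\|\tilde h_{\hat G}-h_G\|^2$ obey the same bound. Applying Lemma A.1 to $(\tilde h,\hat G)$ and to $(h,G)$ completes the proof. ∎

**Proof of Theorem 4.** By changing the signs of coordinates, we may assume $\beta\ge0$. Let $D$ be its support. We have $h=\beta/\|\beta\|$ and $\|\beta\|^2/N\to\mu_2$ in probability. Conditions (C-i) and (C-ii) hold with $m=1$ along every sequence of values of $\beta$ with $\|\beta\|^2\ge N\mu_2/2$, so Proposition 1 applies. We treat the half-samples. For $\tilde h_\omega$, the same argument applies with one vector and $\Gamma_0=1$.

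*Step 1: A Gaussian representation.* Let $\Pi=I-hh^T$ and $Y=\Pi(\tilde h^1,\dots,\tilde h^B)$. Since $n=o(d)$, we have $\|X^T\Pi X/d-I_n\|=o_P(1)$. Pad the dual eigenvectors of the half-samples with zeros. By (A.2), the inner product of two different ones tends to $1/2$. Therefore
$$Y^TY=\frac{d}{n\|\beta\|^2}\{\Gamma_0+o_P(1)\}.$$
Given $\beta$, the law of $Y$ is invariant under orthogonal maps that fix $h$. On an extended probability space, we can thus write $Y=\Pi W(W^T\Pi W)^{-1/2}(Y^TY)^{1/2}$, where $W$ is a $d\times B$ standard Gaussian matrix independent of $\beta$. Using (A.2) and $\|h\|_\infty=o_P(1)$, we obtain
$$\|\beta\|\tilde h^b_{(i)}=\beta_{(i)}+n^{-1/2}(\zeta_{ib}+r_{ib}),\qquad\max_{i,b}\frac{|r_{ib}|}{1+\|\zeta_i\|}=o_P(1).\tag{A.8}$$
The $\zeta_i$ are i.i.d. $N_B(0,\Gamma_0)$ and independent of $\beta$. By ($\star$), the errors $n^{-1/2}(\zeta_{ib}+r_{ib})$ tend to zero uniformly in probability. Also, $\|(\tilde h^b-h)_D\|^2=O_P(n^{-1})$.

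*Step 2: The two estimators.* Put $\tilde h^0=h$, $\zeta_{i0}=r_{i0}=0$ and $G_b=\{i:\|\beta\|\,|\tilde h^b_{(i)}|>t\}$ for $0\le b\le B$. W.h.p., each $G_b$ lies in $D$, and
$$G_b\setminus G_{b'}=\{i\in D:-\zeta_{ib}-r_{ib}<n^{1/2}(\beta_{(i)}-t)\le-\zeta_{ib'}-r_{ib'}\}.$$
Replacing the remainders by $\pm\eta(1+\|\zeta_i\|)$ bounds the size of this set between two binomial variables. Dominated convergence gives their means, and $Nn^{-1/2}\to\infty$ gives their concentration. Letting $\eta\to0$, the size is
$$Nn^{-1/2}\{f(t)E(\zeta_{1b}-\zeta_{1b'})_++o_P(1)\}.$$
On this set $\beta_{(i)}=t+o_P(1)$ uniformly. Hence
$$\|h_{G_b\setminus G_{b'}}\|^2=\tau_*\{E(\zeta_{1b}-\zeta_{1b'})_++o_P(1)\},\tag{A.9}$$
and the same holds with any of the half-sample vectors in place of $h$.

Since $\zeta_{1b}$ is symmetric, (A.9) gives $\|\tilde h^b_{G_b}\|^2=\|\tilde h^b_{G_0}\|^2+o_P(n^{-1/2})$. By (A.8) and the law of large numbers, $\|\tilde h^b_{G_0}\|^2=\|h_{G_0}\|^2+o_P(n^{-1/2})$. Also, $\|h_{G_0}\|^2=\omega+O_P(N^{-1/2})$, and $n=o(N)$.

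Lemma A.1 now shows that $\|\tilde h^b_{\mathcal S_b\triangle G_b}\|^2$ and $\|h_\omega-h_{G_0}\|^2$ are $o_P(n^{-1/2})$. In particular, the part of $\bar h_\omega$ outside $D$ has squared norm $o_P(n^{-1/2})$. Using $\|(\tilde h^b-h)_D\|^2=O_P(n^{-1})$ on $D$, we get
$$\Big\|\bar h_\omega-h_\omega-\frac1B\sum_{b=1}^B(h_{G_b}-h_{G_0})\Big\|^2=o_P(\tau_*).$$
By (A.9), $\|h_{G_b}-h_{G_{b'}}\|^2/\tau_*\to E|\zeta_{1b}-\zeta_{1b'}|$. Polarization and (A.5) give the limit for $\bar h_\omega$. For the full sample, the limit is $E|N(0,1)|=(2/\pi)^{1/2}$.

*Step 3: The lower bound.* Write $x_l=g_l\beta+\varepsilon_l$ with independent standard Gaussian $g_l$ and $\varepsilon_l$, and reveal $g=(g_1,\dots,g_n)^T$ to the estimator. Put $\sigma=1/\|g\|$ and $y_i=\sigma^2\sum_lg_lx_{l(i)}$. Given $(X,g)$, the $\beta_{(i)}$ with $i\in D$ are independent, with densities proportional to $f(u)\phi\{(u-y_i)/\sigma\}$.

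Fix $M$ and put $\mathcal N=\{i\in D:|y_i-t|\le M\sigma\}$. By dominated convergence, uniformly on $\mathcal N$,
$$P_i:=\Pr(i\in G_0\mid X,g)=\Phi\{(y_i-t)/\sigma\}+o_P(1).$$
Given $g$, the $y_i$ with $i\in D$ are i.i.d., with density $f(t)+o_P(1)$ on this window. Hence
$$\sum_{i\in\mathcal N}P_i(1-P_i)=Nn^{-1/2}\Big\{f(t)\int_{-M}^M\Phi(1-\Phi)+o_P(1)\Big\}.\tag{A.10}$$

Choose the sign of $\hat v$ so that $\sum_{i\in D}\hat v_{(i)}\ge0$. The quantity $N^{-1/2}\sum_{i\in D}h_{\omega(i)}$ has a positive limit, so w.h.p. this is the better sign whenever $L(\hat v)\le\tau_*$. There is nothing to prove when $L(\hat v)>\tau_*$.

Let $t_*=t(N\mu_2)^{-1/2}$, and let $p_i$ be $\hat v_{(i)}/t_*$ clipped to $[0,1]$. By ($\star$), $h_{(i)}=t_*\{1+o_P(1)\}$ uniformly on $\mathcal N$. Thus
$$\|\hat v-h_\omega\|\ge t_*\Big\{\sum_{i\in\mathcal N}(p_i-1\{i\in G_0\})^2\Big\}^{1/2}-o_P(\tau_*^{1/2}).$$
Given $(X,g)$ and any randomization, the summands are independent, lie in $[0,1]$, and have means at least $P_i(1-P_i)$. By Chebyshev's inequality, their sum is at least the left side of (A.10) minus $O_P(|\mathcal N|^{1/2})=o_P(Nn^{-1/2})$. Taking $M$ large completes the proof. ∎

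**Proof of Theorem 5.**

*Upper bound.* Take any sequence in $\mathcal F$. Write $\beta=\lambda^{1/2}h$, $\Sigma_2=\Sigma-\beta\beta^T$ and $G=\mathcal S(h)$, so that $k\asymp\omega\lambda_*\to\infty$. Since $L(\check h_\omega)\le C\omega$ always, a subsequence argument lets us assume $\varrho\to0$.

We first show that the selected vector $v$ captures the spike. Fix $i\in G$. Because $\|\Sigma_2\|\le K$, at most $64K^4$ entries in row $i$ of $\Sigma_2$ exceed $1/(8K)$ in modulus. By ($\star$), w.h.p. all other indices $i'$ satisfy $|S_{ii'}-\beta_{(i)}\beta_{(i')}|\le1/(4K)$.

Since $|\beta_{(i)}\beta_{(i')}|\ge1/K$ for $i'\in G$, the $p=\lfloor k/2\rfloor$ largest entries of row $i$ of $S$ have modulus at least $3/(4K)$. All but $O(1)$ of them satisfy $\mathrm{sign}(S_{ii'})\beta_{(i)}\beta_{(i')}\ge1/(2K)$. Hence $(\beta^Tv_{i,p})^2\ge ck$.

By chi-square tail bounds and ($\star$), Step 2 estimates the variances of all $d^2$ candidates with uniform relative error $o_P(1)$. Thus w.h.p. $\varphi=\beta^Tv$ and $s^2=v^T\Sigma v$ satisfy
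$$\varphi^2\ge ck,\qquad\varphi^2\le s^2\le\varphi^2+K.$$
We condition on such a $v$ and choose the sign of $h$ so that $\varphi>0$.

Write $x_l=\gamma w_l/s+\varepsilon_l$, where $\varepsilon_l\sim N_d(0,\Psi)$ is independent of $w_l$, and
$$\gamma=\Sigma v/s=\{1+O(k^{-1})\}\beta+\Sigma_2v/s,\qquad\|\Sigma_2v/s\|=O(k^{-1/2}),\qquad\Sigma_2v\perp\beta.$$
The conditional mean is the best linear predictor, so
$$\Psi\preceq\mathrm{Var}(x_l-\beta w_l/\varphi)=(I-\beta v^T/\varphi)\Sigma_2(I-v\beta^T/\varphi)\preceq2K(I+\beta\beta^T/\varphi^2).$$
This gives
$$\max_i\Psi_{ii}=O(1),\quad\gamma^T\Psi\gamma=O(\lambda^2/k),\quad\beta_G^T\Psi\beta_G=O(k),\quad\mathrm{tr}(\Psi^2)=O(d+\lambda^2/k^2).$$

Given the $w_l$, we have $s\hat a=\gamma+\sigma\zeta$, where $\zeta\sim N_d(0,\Psi)$ and $\sigma^2=s^2/\sum w_l^2=O_P(n^{-1})$. The residual sum of squares $U$ is the trace of a Wishart matrix with scale $\Psi$ and $n_0-1$ degrees of freedom. Hence
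$$s^2Q=\|\gamma\|^2+2\sigma\gamma^T\zeta+\sigma^2\Big(\|\zeta\|^2-\frac U{n_0-1}\Big)=\lambda\Big\{1+O_P\Big(\frac1k+\frac1{(nk)^{1/2}}+\frac{d^{1/2}}{n\lambda}\Big)\Big\},$$
which is $\lambda\{1+O_P(\varrho)\}$. The same bounds give
$$\|s\hat a-\beta\|_\infty=o_P(1),\qquad\|s\hat a_G-\beta_G\|^2=O_P(1+k/n),\qquad\beta_G^T(s\hat a-\beta)=O_P(1+k/n).$$
Put $y=\hat a/Q^{1/2}$. Then w.h.p. $\|y\|\ge1$ and $G$ is a leading set of $y$. Also, $\|y\|_\infty^2=O_P(\lambda^{-1})$, and both $\|y_G\|^2-\omega$ and $\|y_G-h_G\|^2$ are $O_P(\omega\varrho)$. Lemma A.1 gives $\|T_\omega(y)-h_\omega\|^2=O_P(\omega\varrho)$. The final rescaling moves the estimator by a squared distance $O_P(\lambda^{-1})$.

*Lower bound: the last two terms of $\varrho$.* We use $\Sigma=I+\beta\beta^T$, write $x_l=g_l\beta+\varepsilon_l$, and reveal $g$. W.h.p., $\|g\|^2\le2n$. For a small constant $c_0>0$, put
$$q=\lceil\omega\lambda_*/100\rceil,\qquad\mathcal E=c_0\min(d^{1/2}/n,\lambda_*),\qquad\ell=\lceil\omega\mathcal E\rceil,\qquad p=\lfloor d/2\rfloor.$$
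The null vector $\beta$ has $q$ entries equal to $2$, then $\ell$ entries equal to $1$, then $\lfloor d/4\rfloor$ equal entries chosen so that $\|\beta\|^2=4q/\omega$, and then zeros. This is possible for small $c_0$ because $\limsup\omega<1$. Since $\lambda_*\le d$, the entries of the third block are below $1/2$ for large $d$. The cut falls exactly after the first block.

Under the alternative, the last $p$ zeros are replaced by $\pm(\mathcal E/p)^{1/2}$ with independent uniform signs. Then $\omega\|\beta\|^2=4q+\omega\mathcal E$, so the cut falls after the second block. For large $d$, all these models belong to $\mathcal F$ and have $\|\beta\|^2\le\lambda_*$. On the second block, the null and alternative targets differ by a squared distance of at least $\ell/\lambda_*$, whatever their signs.

Given $g$ with $\|g\|^2\le2n$, the standard sign-mixture calculation (Ingster and Suslina, 2003) gives the chi-square divergence
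$$\cosh(\mathcal E\|g\|^2/p)^p-1\le\exp\{\mathcal E^2\|g\|^4/(2p)\}-1\le e^{6c_0^2}-1.$$
For small $c_0$, the total variation distance is thus eventually at most $1/2$. Every estimator therefore has, in some model and with probability at least $1/4$,
$$L\ge\frac{\ell}{4\lambda_*}\ge c\,\omega\Big\{\frac1{\omega\lambda_*}+\min\Big(1,\frac{d^{1/2}}{n\lambda_*}\Big)\Big\}.$$

*Lower bound: the term $1/n$.* Start from the null vector without its second block. Replace $\lfloor q/2\rfloor$ pairs in the first block by $(2+s_in^{-1/2},\,2-s_in^{-1/2})$, with independent uniform signs $s_i$. Adjust the third block so that the first carries exactly the fraction $\omega$. The adjustment does not depend on the signs, and the models belong to $\mathcal F$.

Choose the sign of $\hat v$ so that its sum over the first block is nonnegative. With the opposite sign, the squared error is at least $c\omega$. Guess $s_i$ by the sign of the difference of the two corresponding entries of $\hat v$. Each wrong guess adds at least $2/(n\lambda_*)$ to the squared error.

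Given $g$ with $\|g\|^2\le2n$, any guess is wrong with probability at least $\Phi\{-(2/n)^{1/2}\|g\|\}\ge\Phi(-2)$. The fraction of wrong guesses is then at least $\Phi(-2)/2$ with probability at least $\Phi(-2)/2$. On that event $L\ge c\omega/n$. Taking the larger of the two lower bounds completes the proof. ∎
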